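# Truthful Crowd Sensing Auctions That Choose Privacy Levels: Polylogarithmic Approximation of Social Cost for Any Constant Number of Levels

Claude

*Autonomous unpublished manuscript*

***Abstract*—A crowd sensing auction that decides how much privacy to buy from each worker must elicit several private costs per worker while meeting one covering constraint per task. Monotone greedy auctions and VCG-based approximation do not extend to this setting. We give a randomized auction for $L$ ordered privacy levels and arbitrary nondecreasing private costs in a public range $[1,2^b]$. It is truthful, individually rational, and feasible for every outcome of its coins, and it runs in polynomial time for constant $L$. With contributions scaled to $[0,1]$, its expected social cost is at most $(L\delta^{-1}\log n)^{O(L)}$ times that of the cheapest allocation exceeding each demand by $\delta$. Here $n$ bounds the number of worker–level pairs, the number of tasks, $b$, and $1/\delta$. No margin is needed when contributions are bounded integers. This yields a truthful polylogarithmic approximation for set cover and set multicover when each agent offers a constant number of nested sets. The main tool is a covering algorithm that is differentially private in a worker's bid until it needs her. The guarantees concern social cost, not total payment.**

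***Index Terms*—Incentive mechanism, multidimensional mechanism design, set cover, differential privacy, mobile crowd sensing.**

## I. Introduction

A mobile crowd sensing (MCS) platform buys observations from workers, combines them, and publishes the results. A worker pays for participation twice, in sensing effort and in privacy. Jin, Su, Xiao, and Nahrstedt [1] argued that incentives, aggregation, and perturbation should therefore be designed together. In their system, INCEPTION, a worker has cost $c^s+c^p\epsilon$ at privacy budget $\epsilon$, and the accuracy target of each task becomes a covering constraint.

One decision stays outside that design: $\epsilon$ is chosen without looking at the bids. The two private costs then collapse into one number, and a greedy auction with critical payments is truthful. However, the platform cannot use the bids to decide how much privacy to buy, or from whom.

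Letting the auction make this decision leads to *multidimensional covering mechanism design*, a problem left open by Lavi and Swamy [2]. The VCG auction is NP-hard to run. Its usual substitute, optimization over a restricted range of lotteries, has unbounded ratio once the range omits a minimal cover [3], [4]. Truthful approximations are known for vertex cover and metric facility location [4]. To our knowledge, no polylogarithmic one was known for set cover, even when each agent offers just two nested sets.

We obtain one as follows. We run a non-truthful covering algorithm on every rounded bid that a worker *could* have made. We then offer her a menu generous enough to buy whatever any of these runs requires of her. The menu does not depend on her bid, so the auction is truthful. The danger is that each of many useless workers is required under some hypothetical bid, and that all of them accept. We prevent this by making the algorithm's purchases from other workers differentially private in her bid, up to the moment when it needs her. Each hypothetical requirement can then be charged to the run on the true bids.

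Our contributions are the following.

- **A truthful auction with personal privacy levels.** For constant $L$ and nondecreasing costs in $[1,2^b]$, it runs in polynomial time and is universally truthful, individually rational, and always feasible. Its expected social cost is within $(L\delta^{-1}\log n)^{O(L)}$ of the optimum with margin $\delta$ (Theorems 2–4).
- **Multidimensional set cover with nested sets.** For set cover and multicover with constantly many nested sets per agent, the ratio is polylogarithmic against the exact optimum (Corollary 1).
- **Sensing and privacy costs.** Consider costs $c^s+c^p\epsilon$, with personal budgets in an interval whose endpoints have ratio $R$. Against the optimum with any fixed relative margin, we obtain in polynomial time a ratio of at most $R^{a}\operatorname{polylog}(nR)$ for every fixed $a>0$ (Corollary 2).

The exponents are large, so the results are asymptotic. We do not treat agents whose sets are not nested.

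## II. Related Work

Truthful MCS auctions usually elicit one effective price per worker [1], [5], [6]. Ghosh and Roth [7] initiated auctions for differential privacy. Fallah et al. [8] choose personal privacy levels for one estimation task, given a prior and one private parameter per user. Cummings et al. [9] allow a separate private cost for each accuracy level, under a single variance constraint.

The closest work is that of Minooei and Swamy [4]. They give a truthful $O(r^2\log n)$-approximation for vertex cover with $r$ nodes per agent, and a truthful-in-expectation 2-approximation for metric facility location. Like theirs, our mechanism uses thresholds computed from the other agents' bids. Their decomposition of vertex cover exploits the fact that an edge has only two suppliers, whereas our tasks may have any number. Later work studies payments under explicit priors [10] and multidimensional value maximization under a budget [11].

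McSherry and Talwar [12] used differential privacy to obtain approximate truthfulness. Exact truthfulness was obtained in [13] by restricting agents' reactions, and in [14] by pricing the exponential mechanism. In our auction, truthfulness comes from the menus, and privacy controls their cost. The private set cover algorithms of [15] protect the elements to be covered, whereas we need stability in the suppliers' costs.

We borrow several tools. These are stability through regularization [16], [17], the shifted entropy regularizer [18], exponential estimators for rounding [19], and moment bounds on likelihood ratios [20]. Our aggregation rule is the soft clamped likelihood-ratio test of [21], with personal clamps.

## III. Preliminaries

This section describes the system, the task and auction models, and the design objective.

### A. System Overview

There are $N$ workers, indexed by $i$, and $K$ tasks, indexed by $j$. After receiving bids, the platform assigns each worker a *level* $\ell_i\in\{0,\dots,L\}$ and a payment $p_i$. Level $0$ means that she does not participate. A higher level permits more use of her data, for instance through a larger privacy budget. The platform then collects the data and publishes private aggregates.

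### B. Task Model

Worker $i$ at level $\ell$ makes a public rational *contribution* $q_{i,j}(\ell)\in[0,1]$ to task $j$. It is nondecreasing in $\ell$, and $q_{i,j}(0)=0$. Task $j$ has a public rational demand $Q_j>0$. Fix a margin $\delta\in(0,1]$.

*Definition 1 (Feasibility):* A level vector is *feasible* if $\sum_i q_{i,j}(\ell_i)\ge Q_j$ for every $j$. It is *$\delta$-feasible* if each of these sums is at least $Q_j+\delta$.

We assume that $(L,\dots,L)$ is $\delta$-feasible.

### C. Auction Model

Worker $i$ has a private cost curve satisfying
$$c_i(0)=0,\qquad 1\le c_i(1)\le\dots\le c_i(L)\le 2^b,$$
where the integer $b\ge1$ is public. She bids a curve of this form, and her utility is $p_i-c_i(\ell_i)$. The *social cost* is $\sum_i c_i(\ell_i)$. Let $\mathrm{OPT}_\delta$ be its minimum over $\delta$-feasible vectors, and let
$$n=\max\{NL,\;K,\;b,\;\lceil1/\delta\rceil,\;4\}.$$

### D. Design Objective

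*Definition 2 (Universal Truthfulness):* An auction is universally truthful if, for every outcome of its coins and all bids of the others, each worker maximizes her utility by bidding her true curve.

*Definition 3 (Individual Rationality):* An auction is individually rational if a truthful worker never has negative utility.

We seek an auction with both properties that always returns a feasible vector and has small expected social cost relative to $\mathrm{OPT}_\delta$.

## IV. Design Details

We first show how privacy budgets give rise to contributions. We then present the covering algorithm and the auction built on it.

### A. Data Aggregation and Perturbation Mechanism

#### 1) Proposed Mechanism

Suppose task $j$ has a ground truth in $\{-1,+1\}$. Worker $i$ reports $X_{i,j}\in\{-1,+1\}$, which is correct with known probability $\theta_{i,j}\in[1/2,1)$, independently across workers. A task she does not perform has $\theta_{i,j}=1/2$. Given budgets $\epsilon_i$, with $\epsilon_i=0$ for nonparticipants, put
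$$h_{i,j}=\min\Big\{\epsilon_i,\ \ln\frac{\theta_{i,j}}{1-\theta_{i,j}}\Big\},\qquad S_j=\frac12\sum_i h_{i,j}X_{i,j}.$$
Independently for each task, publish $+1$ with probability $1/(1+\exp(-S_j))$, and $-1$ otherwise.

#### 2) Analysis

*Lemma 1:* For fixed budgets, changing one report of worker $i$ changes the probability of any output by a factor of at most $\exp(\epsilon_i)$. The error probability on task $j$ is at most $\exp(-\sum_i I_{i,j}(\epsilon_i))$, where
$$I_{i,j}(\epsilon_i)=-\ln\big(\theta_{i,j}\exp(-h_{i,j}/2)+(1-\theta_{i,j})\exp(h_{i,j}/2)\big)$$
is nondecreasing and $I_{i,j}(0)=0$.

*Proof:* One report moves $S_j$ by at most $\epsilon_i$, and both log-probabilities are 1-Lipschitz in $S_j$. If the truth is $+1$, the conditional error probability is at most $\exp(-S_j)$, whose expectation is the stated bound. The other case is symmetric. The expression inside the logarithm decreases for $0\le h_{i,j}\le\ln(\theta_{i,j}/(1-\theta_{i,j}))$. □

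An error target $\gamma_j$ is thus met by the covering constraint $\sum_i I_{i,j}(\epsilon_i)\ge\ln(1/\gamma_j)$. The rest of this section applies to arbitrary contributions.

### B. Requirement Algorithm

#### 1) Mathematical Formulation

*Constants:* Put
$$\lambda=512L\lceil1/\delta\rceil\lceil\log_2n\rceil,\qquad \Lambda=\lambda^{10},\qquad \nu=2^{-\lambda},\qquad M=\Lambda n^2.$$
Since $\lambda\le512n^3$, we have
$$(n\lambda)^{20}n^{2L}\le n^{512L}\le2^{\lambda\delta}\le 2^\lambda. \tag{1}$$

*Items:* An *item* is a pair $e=(i,\ell)$ with $\ell\ge1$. It supplies $a_{e,j}=q_{i,j}(\ell)-q_{i,j}(\ell-1)\in[0,1]$ to task $j$. There are at most $n$ items. A *cover* is a set of items that supplies at least $Q_j+\delta$ to every task $j$.

*Types:* A *type* is a nondecreasing vector in $\{1,\dots,b+1\}^L$. Types will be rounded bids. The set $\mathcal S$ of all types has size at most $n^{2L}$. If worker $i$ has type $s_i$, item $(i,\ell)$ has *virtual cost*
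$$v_{i,\ell}=\Lambda^{Ls_{i,\ell}+\ell},\qquad\text{so that}\qquad v_{i,\ell+1}\ge\Lambda v_{i,\ell}. \tag{2}$$

*Stages:* The stages are the powers $\sigma$ of $\Lambda$, in decreasing order, from $\Lambda^{L(b+2)}$ to the first one that is at most $1/n$. An item is *active* at stage $\sigma$ if $v_e\le\sigma$, and *due* if $v_e=\sigma$.

*Stage program:* Let $B$ be the set of items bought at earlier stages. There is a variable $x_e\in[0,1]$ for each active item, and $x_e=0$ for the others. Write $u^+=\max\{u,0\}$ and define
$$d_j(x)=Q_j+\delta-\sum_{e\in B}a_{e,j}-\sum_e a_{e,j}x_e,\qquad r_e=\max\{v_e,\sigma/M\},$$
$$g(u)=(u+\nu)\ln(1+u/\nu),\qquad \psi(u)=\exp(u^+)-1-u^+.$$
The program minimizes the strictly convex function
$$F(x)=\sum_{e\text{ active}}r_e\,g(x_e)+\frac{\sigma}{\lambda K}\sum_j\psi(\lambda d_j(x)). \tag{3}$$
We call the second term the *penalty*. Let $\Phi_\sigma$, or simply $\Phi$, be the minimum. Let $\Phi^{i,\ell}$ be the minimum when $x_{i,k}=0$ is imposed for all $k>\ell$.

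Put $G=g'(1)\le\lambda-1$. On $[0,1]$ we have $1\le g'\le G$ and $u\le g(u)\le Gu$. At the minimizer $x$, define the *price* of any item by
$$\pi_e=\frac1K\sum_j a_{e,j}\big(\exp(\lambda d_j(x)^+)-1\big).$$
Since $\partial F/\partial x_e=r_eg'(x_e)-\sigma\pi_e$, every active item satisfies
$$1+\ln(1+x_e/\nu)=\max\big\{1,\ \min\{G,\ \sigma\pi_e/r_e\}\big\}. \tag{4}$$
Here $r_e\le\sigma$, with equality for due items.

#### 2) Proposed Mechanism

**Algorithm 1: Requirement Determination**

*Input:* a profile of types, and independent uniform seeds $U_e\in[0,1)$, one per item.

1. Set $B=\emptyset$. At each stage $\sigma$:
   - Compute the minimizer $x$ of (3).
   - *Flag* each active item $(i,\ell)$ with $\Phi^{i,\ell-1}-\Phi^{i,\ell}>\lambda^{-7}\sigma$.
   - *Buy* each due item $e$ with $U_e<1-\exp(-2\lambda x_e)$, adding it to $B$.
2. Let $v^*$ be the least value for which $\{e:v_e\le v^*\}$ is a cover. Call $e$ *tiny* if $v_e\le v^*/n$.
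3. The run *fails* if the bought and tiny items together supply less than $Q_j$ to some task $j$. In that case, *rescue* every item with $v_e\le v^*$.
4. Output, for each $i$, the highest level $J_i$ such that $(i,J_i)$ is flagged, bought, tiny, or rescued. Set $J_i=0$ if there is none.

The vector $(J_i)$ is always feasible. Flags have no effect on later stage programs.

#### 3) Analysis

We first bound the values of the stage programs.

*Lemma 2:* Suppose some cover has total virtual cost $V$.

(a) At every stage $\sigma\ge V$, and at the first stage, the indicator of this cover has objective value at most $G(V+n\sigma/M)$.

(b) At every stage $\sigma<\Lambda nV$, we have $\mathbb E[\Phi_\sigma]\le2\lambda V$.

(c) Algorithm 1 fails with probability at most $n^{-2L-1}$.

*Proof:* (a) All items of the cover are active, and its indicator has zero penalty.

(b) If $\sigma\ge V$ or $\sigma$ is the first stage, (a) gives $\Phi_\sigma\le2GV$. To pass from a stage $\sigma$ to $\sigma/\Lambda$, keep $x_e$ unchanged on the items that remain active. Conditionally on the past, a due item with $a=a_{e,j}$ multiplies the expectation of $\exp(\lambda d_j)$ by
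$$\exp(\lambda ax_e)\big[\exp(-\lambda a)+(1-\exp(-\lambda a))\exp(-2\lambda x_e)\big].$$
This factor is convex in $x_e$, equals $1$ at $0$, and is at most $1+\exp(-\lambda)$ at $1$. The product over the due items is therefore at most $2$. Using $\psi(u)\le\exp(u)\le2\psi(u)+4$, the new penalty has expectation at most
$$\frac{\sigma}{\Lambda\lambda K}\sum_j\big(4\psi(\lambda d_j)+8\big).$$
The first term of (3) does not increase. Hence $\mathbb E[\Phi_{\sigma/\Lambda}]\le\mathbb E[\Phi_\sigma]+\sigma/\Lambda$. The stages below $V$ sum to at most $2V$, which gives the bound $2GV+2V\le2\lambda V$.

(c) Use the cover $\{e:v_e\le v^*\}$, for which $v^*\le V\le nv^*$. Let $\sigma$ be the largest stage that is at most $v^*/n$. Then $\sigma>v^*/(\Lambda n)$, and all items active at $\sigma$ are tiny. Failure thus forces $d_j(x)>\delta$ for some $j$ at this stage, so $\Phi_\sigma\ge\sigma\psi(\lambda\delta)/(\lambda K)$. By (b) and Markov's inequality, this has probability at most $2\lambda^{12}n^3/\psi(\lambda\delta)$. Now apply $\psi(\lambda\delta)\ge2^{\lambda\delta}$ and (1). □

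Next we compare two stage programs that differ only in the type of one worker. Fix an item $(i,\ell)$, a stage $\sigma$, and a set $B$ of items bought from other workers. Consider two types of worker $i$ with
$$v_{i,\ell}\le v'_{i,\ell}\le\sigma,$$
where primes refer to the second type. Put $m=\sum_{k\ge\ell}x_{i,k}$ for the unprimed minimizer. Call a program *quiet* if it satisfies $\Phi^{i,\ell-1}-\Phi\le\lambda^{-6}\sigma$.

*Lemma 3:* In this setting, the following hold.

(a) A program that flags no item $(i,k)$ with $k\ge\ell$ is quiet.

(b) If $m\le\lambda^{-9}$, the unprimed program is quiet and the primed program does not flag $(i,\ell)$.

(c) If both programs are quiet, then
$$\sum_{e\text{ due, not owned by }i}\big(\sqrt{x_e+\nu}-\sqrt{x'_e+\nu}\big)^2\le4\lambda^{-5}, \tag{5}$$
$$\big|\min\{\pi_e,G\}-\min\{\pi'_e,G\}\big|\le1/\lambda\quad\text{for every item }e. \tag{6}$$

*Proof:* By (2), under either type and at any point, the items $(i,k)$ with $k<\ell$ contribute at most
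$$LG\sigma/\Lambda\le\lambda^{-8}\sigma \tag{7}$$
to the first term of (3).

(a) The difference $\Phi^{i,\ell-1}-\Phi$ is a sum of at most $L$ terms, each at most $\lambda^{-7}\sigma$.

(b) Each active item $(i,k)$ with $k\ge\ell$ has $x_{i,k}<1$, so $\pi_{i,k}\le G$ by (4). Setting these variables to zero raises $d_j$ by $\Delta_j=\sum_{k\ge\ell}a_{(i,k),j}x_{i,k}\le m$. Consequently,
$$\Phi^{i,\ell-1}-\Phi\le\frac\sigma K\sum_j\Delta_j\exp(\lambda d_j^++\lambda m)\le3\sigma(G+1)m\le3\lambda^{-8}\sigma.$$
So the unprimed program is quiet. By (7) and $r_{i,\ell}\le r'_{i,\ell}$,
$$\Phi'^{\,i,\ell-1}\le\Phi^{i,\ell-1}+\lambda^{-8}\sigma,\qquad \Phi'^{\,i,\ell}\ge\Phi^{i,\ell}-\lambda^{-8}\sigma\ge\Phi-\lambda^{-8}\sigma.$$
Thus $\Phi'^{\,i,\ell-1}-\Phi'^{\,i,\ell}\le5\lambda^{-8}\sigma$, which is below the flagging threshold.

(c) Fix $x_{i,k}=1$ for $k<\ell$ and $x_{i,k}=0$ for $k\ge\ell$, and minimize over the other workers' variables. The two objectives now differ by a constant, so they have the same minimizer $x^\circ$. Raising variables cannot increase the penalty. Hence (7) and quietness give
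$$F(x^\circ)-\Phi\le(\lambda^{-8}+\lambda^{-6})\sigma\le\lambda^{-5}\sigma.$$

Optimality of $x$ gives $\nabla F(x)\cdot(x^\circ-x)\ge0$. Therefore $F(x^\circ)-\Phi$ is at least the sum of the Bregman divergences of the terms of (3), each of which is nonnegative. Put
$$D(p,p')=p\ln(p/p')-p+p'\ \ge\ (\sqrt p-\sqrt{p'})^2.$$
Direct calculation, treating $u\ge0$ and $u<0$ separately in the second line, shows that
$$g(w)-g(u)-g'(u)(w-u)=D(w+\nu,u+\nu),$$
$$\psi(w)-\psi(u)-\psi'(u)(w-u)\ge D\big(\exp(u^+),\exp(w^+)\big).$$
With $y_j=\exp(\lambda d_j^+)/K$, we obtain
$$\sum_{e\text{ due, not owned by }i}\big(\sqrt{x_e+\nu}-\sqrt{x^\circ_e+\nu}\big)^2+\frac1\lambda\sum_j\big(\sqrt{y_j}-\sqrt{y_j^\circ}\big)^2\le\lambda^{-5}.$$
The same bound holds for the primed program. The triangle inequality gives (5), and also $\|\sqrt y-\sqrt{y'}\|_2\le2\lambda^{-2}$.

Finally, let $\Pi_e=\sum_ja_{e,j}y_j\le\pi_e+1$. Then $\pi_e-\pi'_e=\Pi_e-\Pi'_e$. Since $a_{e,j}\le1$, we have $|\sqrt{\Pi_e}-\sqrt{\Pi'_e}|\le2\lambda^{-2}$. If either price is at most $G$, it follows that
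$$|\pi_e-\pi'_e|\le2\lambda^{-2}\big(2\sqrt\lambda+2\lambda^{-2}\big)\le1/\lambda.$$
If both prices exceed $G$, (6) is trivial. □

By (4) and (6), when both programs are quiet, an item that is due in the primed program and active in the unprimed one satisfies
$$x'_e+\nu\le\exp(1/\lambda)(x_e+\nu). \tag{8}$$
If it is due in both, (8) also holds with $x$ and $x'$ exchanged.

We now bound the cost of everything that a worker could be required to supply.

*Definition 4 (Exposure):* Fix a profile $s$ and the seeds. A type $s'_i\in\mathcal S$ is an *alternative* for $(i,\ell)$ if $s'_{i,\ell}\ge s_{i,\ell}$. Item $(i,\ell)$ is *exposed* if, for some alternative, Algorithm 1 on $(s'_i,s_{-i})$ outputs $J_i=\ell$.

*Theorem 1:* Fix a profile $s$ and a $\delta$-feasible vector $\ell^*$, and put $V=\sum_i\sum_{1\le k\le\ell_i^*}v_{i,k}$. Then
$$\mathbb E\Big[\sum_{e\text{ exposed}}v_e\Big]\le\lambda^{L+12}V.$$

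*Proof:* The items $(i,k)$ with $k\le\ell_i^*$ form a cover. These items, together with all items of virtual cost at most $V/n$, cost at most $2V$. Fix any other item $(i,\ell)$, so that $\ell>\ell_i^*$ and $v_{i,\ell}>V/n$. We call the run on $s$ the *true run*.

*Step 1: Tiny and rescued items.* Under an alternative, every item of the cover has virtual cost at most $\max\{V,v'_{i,\ell}/\Lambda\}$. Hence so does the value $v^{*\prime}$. If $(i,\ell)$ is tiny or rescued, then $v'_{i,\ell}\le v^{*\prime}$, which forces $v^{*\prime}\le V$.

Being tiny would then imply $v_{i,\ell}\le V/n$, which we excluded. Being rescued implies $v_{i,\ell}\le V$. By Lemma 2(c), the run fails for some alternative with probability at most $1/n$. Rescues thus contribute at most $V$ in expectation over all items.

It remains to consider the following event for each alternative:

> $Y(s'_i)$: in the run on $(s'_i,s_{-i})$, item $(i,\ell)$ is bought or flagged, and no item $(i,k)$ with $k>\ell$ is bought or flagged.

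*Step 2: High stages.* Call a stage *high* if $\sigma\ge\Lambda nV$. The cover avoids all items $(i,k)$ with $k\ge\ell$. At a high stage of the true run, Lemma 2(a) therefore gives
$$\Phi\le\Phi^{i,\ell-1}\le2G\sigma/(\Lambda n).$$
Thus $\psi(\lambda d_j)\le2\lambda^{-8}$ for every $j$. Since $\psi(u)\ge(u^+)^2/2$, every price is below $1/2$. By (4), the true run buys nothing at high stages.

Now take an alternative and a high stage $\sigma\ge v'_{i,\ell}$, and suppose inductively that nothing has been bought. By (7), $\Phi'^{\,i,\ell-1}\le2\lambda^{-8}\sigma$. So no item $(i,k)$ with $k\ge\ell$ is flagged, and both programs are quiet. By (6), every primed price is below $1$, and again nothing is bought.

It follows that $Y(s'_i)$ is impossible if $v'_{i,\ell}\ge\Lambda nV$. Otherwise, let $\sigma_1>\dots>\sigma_H=v'_{i,\ell}$ be the stages in $[v'_{i,\ell},\Lambda nV)$. Both runs reach $\sigma_1$ with $B=\emptyset$, and $Y(s'_i)$ is determined by these $H$ stages.

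*Step 3: Few alternatives matter.* These stages lie in $(V/n,\Lambda nV)$. Their programs depend on each $v'_{i,k}$ only through its value clipped to $[V/(nM),\Lambda nV]$. Indeed, below this interval the coefficient is $\sigma/M$, and at or above its upper end the item is inactive. The endpoints have ratio $\Lambda^2n^4\le2^\lambda$, so there are at most $\lambda$ clipped values. Hence $H\le\lambda$, and there are at most $\lambda^L$ distinct nonempty events $Y(s'_i)$.

*Step 4: A privacy bound.* Fix an alternative with $v'_{i,\ell}<\Lambda nV$. Define one *auxiliary run* for each of the two types of worker $i$. It starts at $\sigma_1$ with $B=\emptyset$ and never buys from $i$. For each due item of another worker, it draws a Poisson count with mean $2\lambda(x_e+\nu)$, using its own minimizer. It buys the item if the count is positive.

A history of counts determines $B$, and so determines both the primed and the unprimed program at the next stage. Stop, before drawing, at the first stage at which one of the following holds:

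- the unprimed program has $m>\lambda^{-9}$;
- the primed program flags some $(i,k)$ with $k\ge\ell$;
- the stage is $\sigma_H$.

The stopping rule is the same function of the history in both auxiliary runs. So is
$$f=\min\{1,\lambda^9m\},$$
evaluated in the unprimed program at the stopping stage. Let $\mathbb P$ and $\mathbb P'$ be the two laws of the stopped history, and let $\mathcal L=d\mathbb P'/d\mathbb P$.

Before stopping, both programs are quiet by Lemma 3(a) and (b). For Poisson means $u$ and $u'=\xi u$, the $\lambda$-th moment of the likelihood ratio is
$$\exp\big(u(\xi^\lambda-1-\lambda(\xi-1))\big).$$
By (8), $|\ln\xi|\le1/\lambda$. Taylor's theorem then gives
$$u\big(\xi^\lambda-1-\lambda(\xi-1)\big)\le1.4\lambda^2u(\xi-1)^2\le7\lambda^2\big(\sqrt{u'}-\sqrt u\big)^2.$$
By (5), these exponents sum to at most $56\lambda^{-2}$ at each stage. Conditioning stage by stage, we get $\mathbb E_{\mathbb P}[\mathcal L^\lambda]\le\exp(56/\lambda)\le3$. Splitting according to whether $\mathcal L\le3$ yields
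$$\mathbb E_{\mathbb P'}[f]\le3\,\mathbb E_{\mathbb P}[f]+3^{2-\lambda}. \tag{9}$$

*Step 5: Returning to Algorithm 1.* Couple each auxiliary run to the corresponding run of Algorithm 1 by making the count of $e$ positive exactly when $U_e<1-\exp(-2\lambda(x_e+\nu))$. Each item is due only once. So the probability that the coupled runs disagree before Algorithm 1 buys from $i$ is at most $2\lambda n\nu$.

Suppose $Y(s'_i)$ occurs and the primed runs have no such disagreement. No item of $i$ is bought before $\sigma_H$, so the two primed runs agree up to the stopping stage. If $m>\lambda^{-9}$ there, then $f=1$.

Otherwise, $(i,\ell)$ is not flagged there, by Lemma 3(b). No higher item of $i$ is flagged, by the definition of $Y(s'_i)$. The stopping stage is therefore $\sigma_H$, and both programs are quiet there. Item $(i,\ell)$ was never flagged, so it must be bought at this stage. By (8),
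$$U_{i,\ell}<2\lambda x'_{i,\ell}\le3\lambda(m+\nu)\le f+3\lambda\nu.$$
In both cases $U_{i,\ell}<f+3\lambda\nu$. This seed is independent of the auxiliary run, so
$$\Pr[Y(s'_i)]\le\mathbb E_{\mathbb P'}[f]+3\lambda\nu+2\lambda n\nu. \tag{10}$$

Let $m_\sigma(i,\ell)=\sum_{k\ge\ell}x_{i,k}$ at stage $\sigma$ of the true run, and put
$$\mu_{i,\ell}=\sum_{V/n<\sigma<\Lambda nV}\mathbb E[m_\sigma(i,\ell)].$$
Any item of $i$ that is due in the true run during $\sigma_1,\dots,\sigma_H$ has level at least $\ell$. So the true run buys from $i$ during these stages with probability at most $2\lambda\mu_{i,\ell}$. If it does not, and the unprimed runs do not disagree, then $f\le\lambda^9\sum_t m_{\sigma_t}(i,\ell)$. Hence
$$\mathbb E_{\mathbb P}[f]\le2\lambda^9\mu_{i,\ell}+2\lambda n\nu.$$
Together with (9) and (10), this gives
$$\Pr[Y(s'_i)]\le6\lambda^9\mu_{i,\ell}+12\lambda n\nu. \tag{11}$$

*Step 6: Summation.* By (2), at every stage of the true run,
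$$\sum_{i,\ell}v_{i,\ell}\,m_\sigma(i,\ell)\le2\sum_ev_ex_e\le2\Phi_\sigma.$$
There are at most $\lambda$ stages in $(V/n,\Lambda nV)$, so Lemma 2(b) gives $\sum_{i,\ell}v_{i,\ell}\mu_{i,\ell}\le4\lambda^2V$. By Step 2, only items with $v_{i,\ell}<\Lambda nV$ have nonempty events $Y$. Combining Steps 1 and 3 with (11) and (1), the expected virtual cost of the exposed items is at most
$$3V+\lambda^L\big(24\lambda^{11}+12\lambda\Lambda n^3\nu\big)V\le\lambda^{L+12}V.\qquad\square$$

### C. Incentive Mechanism

#### 1) Proposed Mechanism

Put $\kappa=(1-1/\Lambda)^{-2}$ and $Z=\lceil\log_2n\rceil$. All of $\kappa^{-1},1,\dots,\kappa^Z$ lie in $[1/2,2]$. For such a weight $\omega$, round a curve $c_i$ to
$$s_{i,\ell}=\min\{s\ge1:\ \omega c_i(\ell)<\Lambda^{Ls-\ell}\}, \tag{12}$$
where $s$ ranges over the integers. This vector is nondecreasing and has entries at most $b+1$, so it is a type. Minimality in (12) and $c_i(\ell)\ge1$ give
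$$c_i(\ell)\le v_{i,\ell}\le2\Lambda^{3L}c_i(\ell). \tag{13}$$

**Algorithm 2: Allocation and Pricing**

1. Draw the seeds $U_e$. Independently for each worker, draw $z_i\in\{0,\dots,Z\}$ with $\Pr[z_i=0]=2^{-Z}$ and $\Pr[z_i=z]=2^{z-1-Z}$ for $z\ge1$.
2. Round each bid to a type $s_i$ by (12), using the weight $\omega_i=\kappa^{z_i}$.
3. For every $i$ and every $s'_i\in\mathcal S$, run Algorithm 1 on $(s'_i,s_{-i})$, always with the same seeds. Set
$$T_{i,\ell}=\max\{\Lambda^{Ls'_{i,\ell}-\ell}:\ s'_i\in\mathcal S,\ J_i(s'_i,s_{-i})=\ell\},$$
where an empty maximum is $0$.
4. Define the menu $P_i(\ell)=\omega_i^{-1}\sum_{1\le k\le\ell}T_{i,k}$. Assign worker $i$ the lowest level that maximizes $P_i(\ell)$ minus her bid for level $\ell$. Pay her the menu price of that level.

#### 2) Analysis

*Theorem 2:* In the model of Section III, Algorithm 2 is universally truthful and individually rational, and its allocation is always feasible.

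*Proof:* For fixed coins, the menu $P_i$ does not depend on the bid of worker $i$. A truthful bid obtains her best option on it, and level $0$ gives utility $0$.

For feasibility, let $c$ be the bids, and suppose Algorithm 1 on their types outputs $J_i=\ell\ge1$. By (12), $T_{i,\ell}>\omega_ic_i(\ell)$. For every $k<\ell$, we then have
$$P_i(\ell)-c_i(\ell)>P_i(k)\ge P_i(k)-c_i(k).$$
So every worker receives a level of at least $J_i$, and $(J_i)$ is feasible. □

*Theorem 3:* Algorithm 2 can be implemented in time $|\mathcal S|$ times a polynomial in $n$ and the input length. This is polynomial for constant $L$.

*Proof:* There are $N|\mathcal S|$ runs, each solving polynomially many convex programs over a box. The objective is strongly convex with modulus at least $\sigma/(2M)$. The ellipsoid method therefore finds values and minimizers to exponentially small error in polynomial time.

Use a deterministic solver that depends only on the data of the stage program. Compute the differences used for flags to within $\lambda^{-8}\sigma$. Round each purchase probability down, by at most $\exp(-3\lambda)$, to a nonnegative dyadic rational.

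The analysis absorbs these errors. In Lemma 2, each factor grows by at most $\exp(-2\lambda)$, and the product stays below $2$. Lemma 3(a) holds because $L\le\lambda/2$. The differences shown not to cause flags are at most $5\lambda^{-8}\sigma$, so they still cause none. Each coupling error grows by at most $n\exp(-3\lambda)$, which fits within (11). Theorem 2 does not depend on numerical accuracy. □

The menu adds thresholds together, so a worker may accept a level that is not exposed. The next lemma shows that a slight reduction of her weight would expose a level of comparable cost.

*Lemma 4:* Suppose a truthful worker $i$ receives level $\ell\ge1$. Then there is a level $k$ with $1\le k\le\ell$ such that $c_i(\ell)\le\Lambda c_i(k)$, and $(i,k)$ is exposed when her curve is rounded with weight $\omega_i/\kappa$.

*Proof:* Let $k$ be the largest level in $\{1,\dots,\ell\}$ with $\omega_ic_i(k)<\kappa T_{i,k}$, or $0$ if there is none. Each threshold $T_{i,h}$ with $k<h\le\ell$ is at most $\omega_ic_i(\ell)/\kappa$. The nonzero thresholds are distinct powers of $\Lambda$, since their exponents differ modulo $L$. As the worker weakly prefers $\ell$ to $k$,
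$$c_i(\ell)-c_i(k)\le\omega_i^{-1}\sum_{k<h\le\ell}T_{i,h}\le\frac{c_i(\ell)}{\kappa(1-1/\Lambda)}=\Big(1-\frac1\Lambda\Big)c_i(\ell).$$
Thus $c_i(\ell)\le\Lambda c_i(k)$, and in particular $k\ge1$. Since $(\omega_i/\kappa)c_i(k)<T_{i,k}$, the type attaining $T_{i,k}$ is an alternative for $(i,k)$ under the reduced weight. So $(i,k)$ is exposed. □

*Theorem 4:* In the model of Section III, the expected social cost of Algorithm 2 under truthful bidding is at most
$$\lambda^{31L+23}\,\mathrm{OPT}_\delta=(L\delta^{-1}\log n)^{O(L)}\,\mathrm{OPT}_\delta.$$

*Proof:* For $z\in\{-1,\dots,Z\}^N$, round the true curves with weights $\kappa^{z_i}$. Let $W_i(z)$ be the expected virtual cost of the exposed items of worker $i$, the expectation being over the seeds.

Apply Theorem 1 to an optimal $\delta$-feasible vector. By (2) and (13), $V\le4\Lambda^{3L}\mathrm{OPT}_\delta$. Hence, for every $z$,
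$$\sum_iW_i(z)\le W:=4\lambda^{31L+12}\,\mathrm{OPT}_\delta.$$
By Lemma 4 and (13), the expected cost of worker $i$ is at most $\Lambda\,\mathbb E[W_i(z-\mathbf 1_i)]$, where $\mathbf 1_i$ is the $i$-th unit vector. We have $\Pr[z_i=t]\le2\Pr[z_i=t-1]$ for $t\ge1$, and $\Pr[z_i=0]\le1/n$. Therefore
$$\mathbb E[W_i(z-\mathbf 1_i)]\le2\,\mathbb E[W_i(z)]+W/n.$$
Summing over workers bounds the expected social cost by $3\Lambda W\le\lambda^{31L+23}\mathrm{OPT}_\delta$. □

### D. Summary of Design Details

Each menu is computed without the bid of the worker who faces it, and it buys at least what Algorithm 1 requires of her (Theorem 2). The stability of the stage programs (Lemma 3) makes hypothetical requirements cheap (Theorem 1). Random weights pay for the adding of thresholds (Lemma 4 and Theorem 4). Lemma 1 converts the assigned budgets into private and accurate published results.

## V. Performance Evaluation

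We evaluate the auction analytically in two settings.

### A. Integer Contributions

*Corollary 1:* Suppose contributions lie in $\{0,\dots,\rho\}$, demands are positive integers, and full participation is feasible. Let costs be as in Section III-C, let $L$ be constant, and take $\delta=1/(2\rho)$ in the definition of $n$. There is a polynomial-time, universally truthful, individually rational, and always feasible auction whose expected social cost is $(\rho\log n)^{O(L)}$ times the exact optimum.

*Proof:* Divide the contributions by $\rho$, and use the demands $(Q_j-1/2)/\rho$. By integrality, feasibility and $\delta$-feasibility in the new instance both coincide with feasibility in the original one. Apply Theorems 2–4. □

The case $\rho=1$ is set multicover in which each agent offers $L$ nested sets. Some logarithmic loss is necessary unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Even without incentives, set cover on $K$ elements is NP-hard to approximate within $(1-a)\ln K$ for any fixed $a>0$ [22].

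### B. Sensing and Privacy Costs

Consider the binary tasks of Section IV-A, with error targets $\gamma_j\in(0,1)$. Each participant receives a budget in $[\epsilon_{\min},\epsilon_{\max}]$, where $\epsilon_{\min}>0$. Her cost is $c_i^s+c_i^p\epsilon_i$, with both coefficients private and nonnegative, and it lies in $[1,2^b]$ throughout this interval. Put $R=\epsilon_{\max}/\epsilon_{\min}$. The baseline that gives every winner the budget $\epsilon_{\max}$ can lose a factor of $R$.

Fix $\eta\in(0,1]$. Let $\mathrm{OPT}^{\eta}$ be the least social cost of participants and budgets satisfying
$$\sum_iI_{i,j}(\epsilon_i)\ge(1+\eta)\ln(1/\gamma_j)\quad\text{for all }j,$$
and assume that such a choice exists. Put $n_0=\max\{N,K,b,1/\eta,4\}$ and $\lambda_0=\eta^{-1}\log_2(n_0R)$.

*Corollary 2:* In this setting, there is a universally truthful, individually rational auction running in time polynomial in $n_0$ and the input length. For every outcome of its coins, each report of worker $i$ is $\epsilon_i$-differentially private and task $j$ has error probability at most $\gamma_j$. Its expected social cost is at most
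$$\lambda_0^{O(1)}\,2^{O(\sqrt{\log R\,\log\lambda_0})}\;\mathrm{OPT}^{\eta}.$$
For every $a\in(0,1]$, this ratio is at most $R^a\lambda_0^{O(1/a)}$.

*Proof:* Take $L=1+\lfloor\sqrt{\log_2R/\log_2\lambda_0}\rfloor$ and $k=\lceil(\log_2R)/L\rceil$. Give level $\ell\ge1$ the budget $\min\{\epsilon_{\max},2^{k\ell}\epsilon_{\min}\}$. Rounding budgets up to these values preserves the constraints and multiplies costs by at most $2R^{1/L}$.

Truncate each contribution at $(1+\eta)\ln(1/\gamma_j)$ and divide by this number. The result is an instance with demands $1/(1+\eta)$ and margin $\eta/(1+\eta)$. Rounding contributions down and demands up to rationals, while keeping contributions monotone, uses only a constant fraction of this margin.

Thus $\lambda\le\lambda_0^{O(1)}$, and Theorem 4 gives the ratio $2R^{1/L}\lambda_0^{O(L)}$, which is the stated bound. The final claim follows from the arithmetic–geometric mean inequality. Privacy and accuracy follow from Lemma 1.

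It remains to bound the running time, since $L$ need not be constant. The proofs above are unchanged if $\mathcal S$ is replaced by any subset containing all rounded admissible curves. By (12), such a type is determined by the position of the point $\omega(c_i^s,c_i^p)$ relative to $L(b+1)$ lines in the plane. There are $O(L^2b^2)$ positions, and they can be enumerated in polynomial time. Theorem 3 completes the proof. □

## VI. Conclusion

An MCS auction can choose among a constant number of ordered privacy levels for each worker, truthfully and in polynomial time. Its social cost is within a polylogarithmic factor of the optimum with a constant margin, and of the exact optimum for bounded integer contributions. Differential privacy plays two roles: it protects the workers' data, and it bounds the cost of making the auction truthful.

Several questions remain open. We do not know whether the ratio can be polynomial in $L$, whether the margin can be removed for real contributions, or whether the method extends to sets that are not nested. We also give no guarantee on total payment.

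## References

[1] H. Jin, L. Su, H. Xiao, and K. Nahrstedt, "Incentive mechanism for privacy-aware data aggregation in mobile crowd sensing systems," *IEEE/ACM Trans. Netw.*, vol. 26, no. 5, 2018.

[2] R. Lavi and C. Swamy, "Truthful and near-optimal mechanism design via linear programming," *J. ACM*, vol. 58, no. 6, 2011.

[3] S. Dughmi and T. Roughgarden, "Black-box randomized reductions in algorithmic mechanism design," *SIAM J. Comput.*, vol. 43, no. 1, 2014.

[4] H. Minooei and C. Swamy, "Truthful mechanism design for multidimensional covering problems," arXiv:1211.3201.

[5] D. Yang, G. Xue, X. Fang, and J. Tang, "Crowdsourcing to smartphones: Incentive mechanism design for mobile phone sensing," in *Proc. MobiCom*, 2012.

[6] H. Jin, L. Su, D. Chen, K. Nahrstedt, and J. Xu, "Quality of information aware incentive mechanisms for mobile crowd sensing systems," in *Proc. MobiHoc*, 2015.

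[7] A. Ghosh and A. Roth, "Selling privacy at auction," in *Proc. EC*, 2011.

[8] A. Fallah, A. Makhdoumi, A. Malekian, and A. Ozdaglar, "Optimal and differentially private data acquisition: Central and local mechanisms," arXiv:2201.03968.

[9] R. Cummings, K. Ligett, A. Roth, Z. S. Wu, and J. Ziani, "Accuracy for sale: Aggregating data with a variance constraint," in *Proc. ITCS*, 2015.

[10] H. Minooei and C. Swamy, "Near-optimal and robust mechanism design for covering problems with correlated players," arXiv:1311.6883.

[11] R. Neogi, K. Pashkovich, and C. Swamy, "Multidimensional budget-feasible mechanism design," arXiv:2508.09367.

[12] F. McSherry and K. Talwar, "Mechanism design via differential privacy," in *Proc. FOCS*, 2007.

[13] K. Nissim, R. Smorodinsky, and M. Tennenholtz, "Approximately optimal mechanism design via differential privacy," in *Proc. ITCS*, 2012.

[14] Z. Huang and S. Kannan, "The exponential mechanism for social welfare: Private, truthful, and nearly optimal," in *Proc. FOCS*, 2012.

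[15] A. Gupta, K. Ligett, F. McSherry, A. Roth, and K. Talwar, "Differentially private combinatorial optimization," in *Proc. SODA*, 2010.

[16] K. Chaudhuri, C. Monteleoni, and A. D. Sarwate, "Differentially private empirical risk minimization," *J. Mach. Learn. Res.*, vol. 12, 2011.

[17] S. Kumabe and Y. Yoshida, "Lipschitz continuous algorithms for covering problems," in *Proc. SODA*, 2025.

[18] N. Buchbinder, S. Chen, and J. Naor, "Competitive analysis via regularization," in *Proc. SODA*, 2014.

[19] P. Raghavan, "Probabilistic construction of deterministic algorithms: Approximating packing integer programs," *J. Comput. Syst. Sci.*, vol. 37, no. 2, 1988.

[20] I. Mironov, "Rényi differential privacy," in *Proc. CSF*, 2017.

[21] C. L. Canonne, G. Kamath, A. McMillan, A. Smith, and J. Ullman, "The structure of optimal private tests for simple hypotheses," in *Proc. STOC*, 2019.

[22] I. Dinur and D. Steurer, "Analytical approach to parallel repetition," in *Proc. STOC*, 2014.
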